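# A Quadratic Lower Bound for Sequential Monte Carlo with Lazy Reversible Local Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove finite sample lower bounds for sequential Monte Carlo (SMC) which hold for *every* sequence of interpolating distributions, provided the Markov kernels are lazy, reversible and local. Consider single-site moves on $\{-1,1\}^d$ from a uniform start, and any target concentrated on an exponentially small fraction of the cube. With $n=o(d^2)$ draws and transitions in total, the estimated normalizing constant is, with high probability, a vanishing fraction of the truth. If the kernels cannot cross between modes, the weight of a mode of non-degenerate mass has mean squared error $\Omega(d^2/n)$, where the error is weighted by the relative estimate of the normalizing constant. For the low temperature mean field Ising model, with a field of size at most $1/d$ carried by the initial distribution, we show that accuracy $\epsilon$ costs $d^2/\epsilon^2$ spin updates in the worst case, up to logarithmic factors. Tempering attains this cost. A two-point version of the lower bound also covers parallel and simulated tempering.

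## 1. Introduction

Expectations under a multimodal distribution $\pi$ are hard to approximate because a local Markov chain cannot compare the masses of different modes. Sequential Monte Carlo (SMC) makes the comparison indirectly. It carries $N$ particles along a sequence $\mu_0,\ldots,\mu_V=\pi$, using Markov steps to move within modes and resampling to move mass between them.

Mathews and Schmidler [16] proved that this works when the kernels mix only within the cells of a partition. If adjacent density ratios are bounded and every cell keeps constant mass, then $N=\mathcal O^*(V^2/\epsilon^2)$ particles, each run for a local mixing time at every level, give accuracy $\epsilon$. Here $\mathcal O^*$ hides logarithms. They apply this to a Gaussian mixture and to the mean field Ising model, and they close by asking how the sequence should be designed.

Their Ising sequence has $V=d$, and the relaxation time near the critical temperature has order $d^{3/2}$ [8], so the resulting cost is at best of order $d^{9/2}/\epsilon^2$. Other analyses of multimodal SMC include [11, 15, 17, 18]. In particular, Lee and Santana-Gijzen [15] make $N$ linear in $V$. They keep the bounded density ratios, however, and for the Ising model this leaves $NV$ of order $d^2$ before the mixing time is paid.

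Less is known about lower bounds. Kolmogorov [13] and Guo et al. [9] bound the number of exact samples needed to estimate a normalizing constant by tempering, for worst-case energies. Le Fay, Chopin and Vihola [14] give an asymptotic lower bound for waste-free SMC along a given sequence, with kernels constructed to be slow. Anand et al. [1] describe $d^2$ as an apparent barrier for annealing on spin systems, by multiplying the number of samples by the cost of one sample. None of these arguments excludes a better sequence, or a population that reuses partly mixed particles.

In this paper we exclude both. For lazy reversible kernels, we show that a mode lying $D$ local moves away from $\mu_0$ takes order $D^2$ transitions to weigh (Theorem 1). This holds for each individual target, even when the sequence is designed with full knowledge of it. The consequences are as follows.

- **Spin systems.** With single-site moves and a uniform start, the bound has order $d^2$ for every target that puts constant mass on an exponentially small part of the cube. For every positive target, some sequence with unrestricted kernels attains this order.
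- **The Gaussian mixture of [16].** The bound has order $d^2\log^2d$ for the lazy ball walk and lazy hit-and-run.
- **The mean field Ising model.** With a small field placed in $\mu_0$, tempering reaches accuracy $\epsilon$ with $\mathcal O^*(d^2/\epsilon^2)$ updates. On an explicit instance, every spin-symmetric sequence needs $\Omega(d^2/\epsilon^2)$ (Theorem 2).

The argument has several antecedents. Theorem 1(c) is an analogue of the Carne–Varopoulos bound [3], which concerns a single reversible kernel. For one annealed diffusion without resampling, the finite-time second law of Aurell et al. [2] bounds the dissipated work by a squared transport distance, and Guo, Tao and Chen [10] prove upper bounds in terms of a related action. Bounding fluctuations by a fictitious perturbation of the dynamics is a device from stochastic thermodynamics [5]. What we add is a perturbation that changes the answer but leaves every importance weight function unchanged. The interaction between particles then needs no analysis.

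Section 2 defines the algorithms and Section 3 explains the idea. Section 4 states and proves the main theorem. Section 5 treats the three applications, Section 6 extends the bound to tempered Markov chains, and Section 7 lists what remains open.

## 2. Problem Setup

Let $\mathcal X$ be a standard Borel space, and write $\mu(f)=\int f\,d\mu$. Let $\mu_0$ be an initial distribution. A *path* is a sequence of positive functions $g_0\equiv1,g_1,\ldots,g_V$ with $z_v=\mu_0(g_v)<\infty$. It defines
$$\mu_v=g_v\mu_0/z_v,\qquad \pi=\mu_V,\qquad z=z_V,\qquad w_v=g_v/g_{v-1}.$$
Each level has a Markov kernel $K_v$.

**Assumption 1.** Each $K_v$ is $\mu_v$-reversible and lazy: $K_v(x,\{x\})\ge\frac12$ for all $x$.

As in [16], the kernels are *restricted* to a partition $A_1,\ldots,A_p$ if moves between cells are rejected. Restriction preserves Assumption 1.

### 2.1 Sequential Monte Carlo (SMC)

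1. Draw $X_0^1,\ldots,X_0^N$ independently from $\mu_0$.
2. For $v=1,\ldots,V$, and independently for each $i$, choose a parent $X_{v-1}^k$ with probability proportional to $w_v(X_{v-1}^k)$. Apply $t_v$ steps of $K_v$ to it to obtain $X_v^i$.

This is the algorithm of [16], except that the number of steps may depend on the level. Put $T=\sum_vt_v$, and let $\eta_v$ be the empirical measure at level $v$. The outputs are
$$\hat\pi=\eta_V,\qquad \hat z=\prod_{v=1}^V\eta_{v-1}(w_v).$$

Let $R_v=\prod_{u\le v}\eta_{u-1}(\mu_u/\mu_{u-1})$. For bounded $f$, set $f_V=f$ and $f_{v-1}=(\mu_v/\mu_{v-1})K_v^{t_v}f_v$. The particles at each level are conditionally i.i.d. given the earlier levels, and step 2 shows that
$$R_v\,\eta_v(f_v),\quad v=0,\ldots,V,\quad\text{is a martingale with mean }\mu_0(f_0)=\pi(f).\tag{1}$$
This gives the standard unbiasedness property [6]:
$$\mathbb E[\hat z\,\hat\pi(f)]=\mu_0(g_Vf).\tag{2}$$

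### 2.2 Path Algorithms

Fix a path. An *input* is an initial distribution together with kernels satisfying Assumption 1. A *path algorithm* knows the functions $g_v$ and may compute and randomize freely. It accesses the input only through two kinds of *call*: a draw from $\mu_0$, and one step of some $K_v$ from a state of its choice.

The algorithm is *unbiased* if it returns a number $\hat z\ge0$ and a probability measure $\hat\pi$ satisfying (2) for every input. We then write $R=\hat z/z$.

SMC is an unbiased path algorithm with $n=N(1+T)$ calls, however the path and the numbers $N,t_v$ were chosen in advance. The same is true with stratified or systematic resampling, and for annealed importance sampling.

### 2.3 Slow Functions

**Definition 1.** A bounded measurable function $\psi\ge0$ is *slow* if
$$\mu_0(e^\psi)\le2\qquad\text{and}\qquad\int K_v(x,dy)\,e^{(\psi(y)-\psi(x))_+}\le2\quad\text{for all }v,x.$$

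A slow function starts at order one and gains at most order one per step. Its size on a mode therefore measures how far the mode is from $\mu_0$. If the kernels are restricted and $\psi$ is slow, then $\psi\mathbf 1_{A_j}$ is slow for each cell $A_j$.

## 3. Approach

Multiply every distribution in the sequence by the same factor $e^{-\theta\psi}$. The weights $w_v$ do not change, so the algorithm resamples and computes its output by the same rules as before. Only the calls are affected, each by $\mathcal O(\theta^2)$ in $\chi^2$ divergence. A run of $n$ calls can hardly detect the change when $\theta\approx n^{-1/2}$.

The correct answer does change. A region where $\psi\approx D$ loses a factor $e^{-\theta D}$ of its mass, so the error must be of order $D/\sqrt n$. With restricted kernels we can apply the factor in one cell only, and the error then appears in the weight of that cell.

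## 4. Results

**Theorem 1.** *Suppose Assumption 1 holds and $\psi$ is slow. Every unbiased path algorithm making at most $n$ calls satisfies the following.*

*(a) For every bounded $f$,*
$$\operatorname{Var}\big(R\,\hat\pi(f)\big)\ge\frac{\big(\pi(f\psi)-\pi(f)\mu_0(\psi)\big)^2}{2n}.$$

*(b) If $\psi$ vanishes outside $A$, then*
$$\mathbb E\Big[R^2\big(\hat\pi(A)-\pi(A)\big)^2\Big]\ge\frac{(1-\pi(A))^2\,\pi(\psi)^2}{2n}.$$

*(c) If $\psi\ge D\ge2$ on a set $B$ with $\pi(B)>0$, then*
$$\mathbb P\big(R\,\hat\pi(B)\ge e^{-\Delta}\pi(B)\big)\le e^{-\Delta/2},\qquad\Delta=\min\Big\{\frac D{16},\frac{D^2}{64n}\Big\}.$$

We call the left side of (b) the *weighted error* of $A$. Part (c) shows that the failure is not confined to rare runs: when $D$ is large and $n\ll D^2$, a typical run misses nearly all of the contribution of $B$ to $z$.

### 4.1 Tilted Inputs

Fix $\theta\in[0,\frac12]$. Let $\mu_v^\theta\propto e^{-\theta\psi}\mu_v$, and put $Y(x,y)=(\psi(y)-\psi(x))_+$. Define
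$$K_v^\theta(x,dy)=e^{-\theta Y(x,y)}K_v(x,dy)+u_v(x)\,\delta_x(dy),\qquad u_v(x)=\int K_v(x,dy)\big(1-e^{-\theta Y(x,y)}\big).$$

**Lemma 1.** *The distribution $\mu_0^\theta$ and the kernels $K_v^\theta$ form an input for the same path, with intermediate distributions $\mu_v^\theta$. If $K_v$ is restricted, so is $K_v^\theta$.*

*Proof.* We have $\mu_v^\theta\propto g_v\mu_0^\theta$. Off the diagonal,
$$\mu_v^\theta(dx)K_v^\theta(x,dy)\propto e^{-\theta\max\{\psi(x),\psi(y)\}}\mu_v(dx)K_v(x,dy),$$
which is symmetric. Extra rejections preserve laziness and restriction. ∎

### 4.2 Comparing the Two Runs

Write $\chi(P\|Q)=\int(dP/dQ)\,dP$, which is one plus the $\chi^2$ divergence. Let $\mathbb P$ and $\mathbb P^\theta$ be the laws of the entire run on the original and tilted inputs.

**Lemma 2.** *For any path algorithm making at most $n$ calls, both $\chi(\mathbb P\|\mathbb P^\theta)$ and $\chi(\mathbb P^\theta\|\mathbb P)$ are at most $e^{2n\theta^2}$.*

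*Proof.* We first bound both divergences for a single call by $1+2\theta^2$. For $y\ge0$ we have
$$y^2\le2(\cosh y-1)\le e^y-1,\qquad\cosh\theta y-1\le\theta^2(\cosh y-1).\tag{3}$$

Consider a step from $x$. Abbreviate $K=K_v(x,\cdot)$, $K^\theta=K_v^\theta(x,\cdot)$, $u=u_v(x)$ and $s=K(\{x\})\ge\frac12$. Slowness and (3) give $K(Y^2)\le2K(\cosh Y-1)\le1$. Since $Y(x,x)=0$, the Cauchy–Schwarz inequality gives
$$u^2\le\theta^2K(Y)^2\le\theta^2(1-s)\le\theta^2s.$$
The density $dK^\theta/dK$ equals $e^{-\theta Y}$ away from $x$ and $(s+u)/s$ at $x$. Hence
$$\chi(K\|K^\theta)=K(e^{\theta Y})-s+\frac{s^2}{s+u}=1+2K(\cosh\theta Y-1)+\frac{u^2}{s+u}\le1+2\theta^2,$$
$$\chi(K^\theta\|K)=K(e^{-2\theta Y})-s+\frac{(s+u)^2}s=1+K\big((1-e^{-\theta Y})^2\big)+\frac{u^2}s\le1+2\theta^2.$$

Now consider an initial draw. Jensen's inequality gives
$$\mu_0(\psi)\le\log2,\qquad\mu_0(e^{-\theta\psi})\ge2^{-\theta}.\tag{4}$$
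Let $\psi_1,\psi_2$ be independent copies of $\psi$ under $\mu_0$. Then $\mathbb E\cosh(\psi_1-\psi_2)=\mu_0(e^\psi)\mu_0(e^{-\psi})\le2$. By (3) and (4),
$$\chi(\mu_0\|\mu_0^\theta)=\mathbb E\cosh\theta(\psi_1-\psi_2)\le1+\theta^2,$$
$$\chi(\mu_0^\theta\|\mu_0)=1+\frac{\operatorname{Var}_{\mu_0}(e^{-\theta\psi})}{\mu_0(e^{-\theta\psi})^2}\le1+4^\theta\theta^2\mu_0(\psi^2)\le1+2\theta^2.$$

Given the history, the algorithm's own choices, including resampling, have the same law under both inputs. The likelihood ratio of the run is therefore the product of the ratios for its calls. Conditioning on the history before each call in turn gives the bound $(1+2\theta^2)^n$. ∎

### 4.3 Proof of Theorem 1

Let $U=\hat z\hat\pi(f)/z$, where $z$ always refers to the original input. By Lemma 1 and unbiasedness,
$$\mathbb E^\theta U=\frac{\mu_0^\theta(g_Vf)}z=\frac{\pi(fe^{-\theta\psi})}{\mu_0(e^{-\theta\psi})}.\tag{5}$$
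The Cauchy–Schwarz inequality, used as in [4], and Lemma 2 give
$$(\mathbb E^\theta U-\mathbb EU)^2\le\operatorname{Var}(U)\,(e^{2n\theta^2}-1).$$
Divide by $\theta^2$ and let $\theta\to0$ to obtain (a). Part (b) is the case $f=\mathbf 1_A-\pi(A)$.

For (c), take $f=\mathbf 1_B/\pi(B)$. By (4) and (5), $\mathbb E^\theta U\le2^\theta e^{-\theta D}\le e^{-\theta D/2}$. Applying Cauchy–Schwarz again,
$$\big(\mathbb E\sqrt U\big)^2\le\mathbb E^\theta[U]\;\chi(\mathbb P\|\mathbb P^\theta)\le\exp\big(-\theta D/2+2n\theta^2\big).$$
Choose $\theta=\min\{\frac12,\frac D{8n}\}$. Then $\mathbb E\sqrt U\le e^{-\theta D/8}=e^{-\Delta}$, and Markov's inequality completes the proof. ∎

For SMC with many particles, the factor $R^2$ can be removed.

**Corollary 1.** *In the setting of Theorem 1(b), run SMC and suppose $\mu_v/\mu_{v-1}\le M$ for all $v$. There is a constant $C_0$, depending only on $M$ and $V$, such that*
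$$\mathbb E\big(\hat\pi(A)-\pi(A)\big)^2\ge\frac{(1-\pi(A))^2\pi(\psi)^2}{2N(1+T)}-\frac{C_0}{N^{3/2}}.$$

*Proof.* Let $U=R(\hat\pi(A)-\pi(A))$. Each increment of (1) is a bounded multiple of a centered average of $N$ conditionally i.i.d. bounded variables, with bounds depending only on $M$ and $V$. So $U$ and $R-1$ have $L^4$ norms $\mathcal O(N^{-1/2})$. Convexity gives $R^{-2}\ge1-2(R-1)$, and therefore
$$\mathbb E[U^2R^{-2}]\ge\mathbb EU^2-2\|U\|_4^2\,\|R-1\|_2.\qquad∎$$

**Remark 1.** Laziness cannot simply be deleted. On $\{0,\ldots,V\}$, let $\mu_v$ be proportional to $1$ on $\{v-1,v\}$ and to a tiny $\delta$ elsewhere, with $\mu_0=\mu_1$. Let $K_v$ exchange $v-1$ and $v$ and fix all other states. Then $\psi(x)=(x-1)_+\log2$ is slow. Take $N=t_v=1$. With probability about $\frac12$, the particle starts at $0$ and reaches $V$ with $R=1$. This violates (c) for large $V$.

## 5. Applications

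### 5.1 Spin Systems

Let $\mu_0$ be uniform on $\{-1,1\}^d$. A kernel is *single-site* if it changes at most one coordinate per step. Given $\kappa>0$, fix $\rho\in(0,\frac12]$ with $\rho+\mathrm{Ent}(\rho)\le\kappa$, where $\mathrm{Ent}$ is the binary entropy in nats.

**Corollary 2.** *Suppose $\pi(B)>0$, $\mu_0(B)\le e^{-\kappa d}$ and $\rho d\ge2$. Take any path, any single-site kernels satisfying Assumption 1, and any unbiased path algorithm making at most $n$ calls.*

*(a) Theorem 1(c) holds with $D=\rho d$, and $\operatorname{Var}(R)\ge(\pi(B)\rho d-\log2)_+^2/(2n)$.*

*(b) Let $A\supset B$. Suppose either that $A$ is a cell and the kernels are restricted, or that $A$ contains all points within Hamming distance $\rho d$ of $B$. Then the weighted error of $A$ is at least*
$$\frac{\big(\pi(B)(1-\pi(A))\rho\big)^2d^2}{2n}.$$

*Proof.* Let $\psi(x)=(\rho d-\operatorname{dist}(x,B))_+$. A Hamming ball of radius $\rho d$ has at most $e^{\mathrm{Ent}(\rho)d}$ points, so
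$$\mu_0(e^\psi)\le1+e^{(\rho+\mathrm{Ent}(\rho)-\kappa)d}\le2.$$
A step changes $\psi$ by at most one, so laziness bounds the second integral in Definition 1 by $(1+e)/2<2$. Thus $\psi$ is slow. Under either hypothesis in (b), so is $\psi\mathbf 1_A$. Now apply Theorem 1 and (4). ∎

In particular, suppose that $\kappa$ is fixed, $\pi(B)\to1$ and $n=o(d^2)$. Then $\hat z/z\to0$ in probability, by (a) and the identity $\mathbb E[R\hat\pi(B^c)]=\pi(B^c)$.

The order $d^2$ cannot be raised for any target. The following path is the self-reduction of [12].

**Proposition 1.** *For every positive $\pi$ on $\{-1,1\}^d$, there are a path and unrestricted single-site kernels satisfying Assumption 1 such that SMC with $N\ge d$ and $n=N(d+1)$ calls has*
$$\operatorname{Var}(R\hat\pi(f))\le11(d+1)^2/n\qquad\text{for all }|f|\le1.$$

*Proof.* Take $V=d$, $t_v=1$ and $g_v(x)=2^v\pi(x_1,\ldots,x_v)$, using the marginals of $\pi$. For $v<d$, let $K_v$ flip coordinate $v+1$ with probability $\frac12$. Let $K_d$ be the identity.

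The weight $w_v=2\pi(x_v\mid x_1,\ldots,x_{v-1})$ is evaluated just after $x_v$ has been drawn afresh. The $N$ weights are thus conditionally independent, with mean one and values in $[0,2]$. Hence $\mathbb ER_v^2\le(1+1/N)^d\le e$.

In (1) we have $f_v=w_{v+1}\,\pi(f\mid x_1,\ldots,x_{v+1})$ for $v<d$, so $|f_v|\le2$. Each of the $d+1$ increments therefore has variance at most $4e/N$. ∎

For targets with well-separated modes as in Corollary 2(b), and with $\pi(B)$ and $1-\pi(A)$ bounded below, the best product of cost and weighted error therefore has order exactly $d^2$. This path requires the marginals of $\pi$, so it shows tightness but is not a general method.

### 5.2 Gaussian Mixtures

Following [16], let $A_1=\{x\in\mathbb R^d:x^\top\mathbf 1>0\}$. Let $\pi(x)$ be proportional to $\exp(-\|x-\mathbf 1\|^2/2\sigma^2)$ on $A_1$, extend it by $\pi(-x)=\pi(x)$, and take $\mu_0\propto\pi^{1/d}$.

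A *line kernel* chooses a uniformly random line through the current point and moves to some point on that line. Examples are hit-and-run and the ball walk with any radius.

**Corollary 3.** *Let $d>16$. Take any path and any line kernels that satisfy Assumption 1 and are restricted to $\{A_1,A_1^c\}$. For every unbiased path algorithm making at most $n$ calls, the weighted error of $A_1$ is at least*
$$\frac{D^2}{128n},\qquad D=\frac d8\log\frac{\sqrt d}4.$$

*Proof.* Define
$$\psi(x)=\min\Big\{D,\ \frac d8\Big(\log\frac{\sigma d}{2\|x-\mathbf 1\|}\Big)_+\Big\}.$$
The density of $\mu_0$ is at most $(2\pi\sigma^2d)^{-d/2}$, and a ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. It follows that $\mu_0(\psi>s)\le e^{-8s}$ for $s\ge0$, so $\mu_0(e^\psi)\le8/7$.

Let $W$ be the cosine of the angle between $x-\mathbf 1$ and the chosen line. Every $y$ on the line satisfies $\|y-\mathbf 1\|\ge\|x-\mathbf 1\|\sqrt{1-W^2}$. Hence $e^{Y(x,y)}\le(1-W^2)^{-d/16}$.

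The density of $W$ is proportional to $(1-w^2)^a$, where $a=(d-3)/2\ge d/8$. Using $\sqrt{1-w^2}\le1-w^2/2$,
$$\mathbb E(1-W^2)^{-d/16}\le\frac{\int_{-1}^1(1-w^2/2)^a\,dw}{\int_{-1}^1(1-w^2)^a\,dw}\le\sqrt2.$$
So $\psi$ and $\psi\mathbf 1_{A_1}$ are slow.

Conditioned on $A_1$, the target has density at most twice that of $\mathcal N(\mathbf 1,\sigma^2I)$. By Markov's inequality it gives mass at least $\frac12$ to $\{\|x-\mathbf 1\|\le2\sigma\sqrt d\}$, where $\psi=D$. Thus $\pi(\psi\mathbf 1_{A_1})\ge D/4$, and Theorem 1(b) applies with $\pi(A_1)=\frac12$. ∎

### 5.3 Mean Field Ising Model

Here we obtain nearly matching bounds under the criterion of [16]: error at most $\epsilon$ with probability at least $\frac34$. We call such an estimate *$\epsilon$-accurate*.

Fix $\alpha>1$, and let $d$ be odd and large. Constants $c,C$ depend only on $\alpha$ and may change from line to line. Put
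$$S(x)=\sum_ix_i,\qquad H=\frac{\alpha S^2}{2d},\qquad\pi_h\propto e^{H+hS},\qquad|h|\le\frac1d.$$
We take $\mu_0\propto e^{hS}$, a product measure, so that $g_V=e^H$. The kernels are lazy Metropolis kernels that propose to flip a uniformly chosen spin, restricted to $A_1=\{S>0\}$ and $A_2=\{S<0\}$. The target in [16] is $\pi_0$.

*Work* counts spin updates: one for each step and $d$ for each initial draw. SMC therefore uses work $N(d+T)$. Let
$$L(\beta)=\frac d{|\alpha\beta-1|+d^{-1/2}}.$$

**Theorem 2.** *There are constants $C_1,c_1,\epsilon_0>0$, depending only on $\alpha$, such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) Take $V=\lceil\sqrt d\rceil$, $\beta_v=v/V$, $g_v=e^{\beta_vH}$, and*
$$N=\lceil C_1\sqrt d/\epsilon^2\rceil,\qquad t_v=\lceil C_1L(\beta_v)\log(d/\epsilon)\rceil.$$
*For every $|h|\le1/d$ and $|f|\le1$, the SMC estimate of $\pi_h(f)$ is $\epsilon$-accurate. The work is $\mathcal O\big(d^2\epsilon^{-2}\log d\,\log(d/\epsilon)\big)$.*

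*(b) Let $h=\epsilon/(\epsilon_0d)$. On any path, a path algorithm whose estimate of the mass of $A_1$ is $\epsilon$-accurate at both fields $h$ and $-h$ needs work at least $c_1d^2/\epsilon^2$. For SMC on a path with $g_v(-x)=g_v(x)$, accuracy at the single field $h$ already requires this much work.*

The last statement covers all schedules $g_v=e^{\beta_vH}$ and all choices of $V$, $N$ and $t_v$, including choices tuned to $h$. The upper bound uses the next lemma, which is proved in the Appendix.

**Lemma 3.** *Let $\mu_\beta\propto e^{\beta H+hS}$ with $|h|\le1/d$.*

*(i) For $\beta\in[0,1]$, the chain followed by $S$ within either cell has spectral gap at least $c/L(\beta)$.*

*(ii) For $\beta\in[-1,2]$, $\operatorname{Var}_{\mu_\beta}(H)\le Cd$.*

*(iii) $\pi_0(|S|)\ge cd$.*

*Proof of Theorem 2(b).* By symmetry and Lemma 3(iii),
$$\pi_h(A_1)-\pi_{-h}(A_1)=\frac{\pi_0(\sinh h|S|)}{\pi_0(\cosh hS)}\ge chd>2\epsilon$$
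when $\epsilon_0$ is small. The two success events are then disjoint, so the two runs are at total variation distance at least $\frac12$. Since $\chi-1\ge4\,\mathrm{TV}^2$, we get $\chi(\mathbb P_h\|\mathbb P_{-h})\ge2$.

Reversing the field changes each flip probability by a relative amount at most $\delta=e^{4h}-1\le8h$. The flip probabilities sum to at most $\frac12$, so one step has
$$\chi-1\le\frac{\delta^2}2+\frac{(\delta/2)^2}{1/2}=\delta^2.$$
The same bound holds for each spin of an initial draw. As in Lemma 2, a run with work at most $\mathcal W$ has $\chi(\mathbb P_h\|\mathbb P_{-h})\le e^{64h^2\mathcal W}$. Hence $\mathcal W\ge(\log2)/(64h^2)$.

If all $g_v$ are even, then $x\mapsto-x$ maps an SMC run at field $h$ to one at field $-h$. Accuracy at one field then implies accuracy at the other. ∎

*Proof of Theorem 2(a).* We have $\sum_vL(\beta_v)\le Cd^{3/2}\log d$, which gives the stated work. Since $|hS|\le1$, both cells have mass at least $e^{-2}/2$ at every level. The logarithms of $\chi(\mu_v\|\mu_{v-1})$ and $\chi(\mu_{v-1}\|\mu_v)$ are second differences, with spacing $1/V$, of $\beta\mapsto\log\mu_0(e^{\beta H})$. Lemma 3(ii) therefore gives
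$$\chi(\mu_v\|\mu_{v-1})\le C,\qquad\chi(\mu_{v-1}\|\mu_v)\le C.\tag{6}$$

A *family* is the set of descendants of one initial particle. Let $Q$ be the sum of the squared fractions of the final population in each family. Let $\bar f(s)$ be the average of $f$ over $\{S=s\}$, and define
$$\mathcal G=\big\{|\hat\pi(\bar f)-\pi_h(f)|\le\epsilon/2,\ \ Q\le\epsilon^2/48\big\}.$$
This event depends only on magnetizations and family labels, which together evolve as a Markov process.

*Step 1: exact local draws.* Consider the *ideal* process, in which mutation redraws $S$ exactly from its law under $\mu_v$ conditioned on the current cell. We use a second moment recursion in the manner of [18].

Give each family an independent fair sign $\xi$, and extend $\mu_v$ by an independent fair sign. This splits the two cells into four classes $J$, each with $\mu_v(J)\ge c$. Let $P_v^J$ be the conditional probability of resampling into $J$ at level $v$. Put $M_v^J=R_vP_v^J/\mu_v(J)$ and $M_0^J=1$, so that $R_v=\sum_J\mu_v(J)M_v^J$.

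Given the past, the particles at level $v$ are i.i.d. with law $R_v^{-1}\sum_JM_v^J\mathbf 1_J\,\mu_v$. Writing $a_v=\max_J\mathbb E(M_v^J)^2$, we get for every function $G$ of $(S,\xi)$
$$\mathbb E[R_v\eta_v(G)\mid\text{past}]=\sum_JM_v^J\mu_v(G\mathbf 1_J),\qquad\mathbb E\operatorname{Var}(R_v\eta_v(G)\mid\text{past})\le\frac{a_v\,\mu_v(G^2)}N.\tag{7}$$
The second bound uses $\mathbb E[R_vM_v^J]\le a_v$.

Take $G=(\mu_{v+1}/\mu_v)\mathbf 1_J/\mu_{v+1}(J)$, for which $R_v\eta_v(G)=M_{v+1}^J$. By (6) and (7), $M^J$ is a martingale and $a_{v+1}\le(1+C/N)a_v$. Since $N\ge V$, each $M_V^J$ has variance at most $CV/N$, and so does $R$.

Now apply (7) at level $V$ to the centered functions $G=\bar f-\pi_h(f)$ and $G=\xi$. This gives
$$\mathbb E\big[R^2(\hat\pi(\bar f)-\pi_h(f))^2\big]\le\frac{CV}N,\qquad\mathbb E[R^2Q]=\mathbb E[R^2\hat\pi(\xi)^2]\le\frac{CV}N.$$
We also have $\mathbb P(R<\frac12)\le CV/N$. By Markov's inequality, the ideal process has $\mathbb P(\mathcal G^c)\le CV/(N\epsilon^2)\le\frac1{12}$ when $C_1$ is large.

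*Step 2: coupling.* As in [16], couple each mutation maximally with its exact counterpart. Write $\mu_v(s)=\mu_v(S=s)$. For a lazy reversible chain with stationary law $m$ and gap $\gamma$, the total variation distance from $m$ after $t$ steps from $s$ is at most $m(s)^{-1/2}e^{-\gamma t}$ [7]. By Lemma 3(i), a mutation from $s$ therefore fails to couple with probability at most $\mu_v(s)^{-1/2}e^{-ct_v/L(\beta_v)}$.

In the ideal process, each of the $N$ possible parents has marginal law at most $C\mu_{v-1}$ and at most $N$ children. The probability that the first disagreement occurs at level $v$ is thus at most
$$CN^2e^{-ct_v/L(\beta_v)}\sum_s\frac{\mu_{v-1}(s)}{\sqrt{\mu_v(s)}}\le CN^2\sqrt d\,(\epsilon/d)^{cC_1},$$
by Cauchy–Schwarz and (6). For large $C_1$, these probabilities sum to at most $\frac1{12}$. Hence the true process has $\mathbb P(\mathcal G^c)\le\frac16$.

*Step 3: general $f$.* For each family, apply an independent uniform permutation of the coordinates to all its members. This preserves the law of the run and the event $\mathcal G$. Given the unpermuted run, $\hat\pi(f)$ is now a sum of independent family contributions, with total mean $\hat\pi(\bar f)$ and variance at most $Q$. On $\mathcal G$, it deviates from this mean by more than $\epsilon/2$ with probability at most $4Q/\epsilon^2\le\frac1{12}$. The total failure probability is at most $\frac14$. ∎

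**Remark 2.** The field in Theorem 2(b) is needed, and so is the factor $R^2$ in Theorem 1(b). At $h=0$, let $g_1$ equal $1$ on $\{|S|=1\}$ and be tiny elsewhere, let $g_2=e^H$, and take $t_1=t_2=1$. The first resampling draws from about $N/\sqrt d$ particles with independent fair signs, and the second sees constant weights. So $\mathcal O(\sqrt d/\epsilon^2)$ calls give an $\epsilon$-accurate estimate of $\pi_0(A_1)=\frac12$, purely by symmetry.

## 6. Comparing SMC and Tempered MCMC

Mathews and Schmidler [16] ask whether SMC gains anything over Markov chains that use the same sequence of distributions. The swap probabilities of parallel tempering and the level changes of simulated tempering depend on the state only through the ratios $g_v/g_{v-1}$. Both methods are therefore path algorithms, whatever the order of the swaps and however the level weights are adapted. So is SMC that selects its levels adaptively from a fixed family.

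These methods need not satisfy (2), but they obey a two-point form of the same bound.

**Theorem 3.** *Suppose Assumption 1 holds. Let $\psi$ be slow, vanish outside $A$, and satisfy $\psi\le D$ with $D\ge2$. Put $\Lambda=(1-\pi(A))\pi(\psi)$, let $0<\epsilon\le\Lambda/(5D)$, and set $\theta=5\epsilon/\Lambda$. Suppose a path algorithm making at most $n$ calls gives an $\epsilon$-accurate estimate of the target mass of $A$, both on the original input and on its $\theta$-tilt. Then*
$$n\ge\frac{\Lambda^2}{75\epsilon^2}.$$

*Proof.* We have $\theta D\le1$, so $\theta\le\frac12$ and $e^{-\theta\psi}\le1-\theta\psi/2$. Since $\psi=0$ on $A^c$,
$$\mu_V^\theta(A^c)=\frac{\pi(A^c)}{\pi(e^{-\theta\psi})}\ge\pi(A^c)+\frac{\theta\Lambda}2>\pi(A^c)+2\epsilon.$$
As in the proof of Theorem 2(b), this forces $\chi(\mathbb P\|\mathbb P^\theta)\ge2$. Lemma 2 then gives $2n\theta^2\ge\log2$. ∎

The tilt changes each density, and each off-diagonal flow $\mu_v(dx)K_v(x,dy)$, by a factor of at most $e$. Density ratios, cell masses and local spectral gaps thus change only by constant factors. A guarantee stated in terms of these quantities, such as Corollary 1 of [16], applies to both inputs and cannot beat the bound of Theorem 3. For modes of non-degenerate mass, this bound is $\Omega(d^2/\epsilon^2)$ in Section 5.1 and $\Omega(d^2\log^2d/\epsilon^2)$ in Section 5.2, for SMC and the tempered chains alike.

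## 7. Conclusion

With lazy reversible local moves, the cost of weighing a mode is at least quadratic in its distance from $\mu_0$, whichever sequence is used. For the mean field Ising model, the exponent $9/2$ obtained from [16] can be lowered to $2$, and no further once small fields are allowed. These are limits on path algorithms only. The Ising weights can be computed directly by a one-dimensional sum, and subquadratic counting algorithms such as those of [1] use other information.

Three questions remain. The two bounds in Theorem 2 differ by logarithmic factors. We have no upper bound matching Corollary 3. Finally, for tempering at exactly zero field, we bound the unweighted error only for large $N$, through Corollary 1. Remark 2 shows that a bound for all $N$ would have to use specific properties of the tempering path.

## Appendix

We prove Lemma 3. The order of the gap is known for heat-bath dynamics [8]. We give a direct argument because we need the restricted Metropolis kernel, uniformly in $\beta$.

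A field $|h|\le1/d$ changes all probabilities by bounded factors, so we first take $h=0$. Let $m$ be the law of $|S|$ on $\{1,3,\ldots,d\}$. Put
$$\lambda=|\alpha\beta-1|+d^{-1/2},\qquad\ell=\sqrt{d/\lambda}=\sqrt{L(\beta)},\qquad b=\alpha\beta\frac{d+1}d.$$
Associate $y=(s+1)/(d+1)$ with the edge $\{s,s+2\}$. A direct calculation gives
$$r(y):=\log\frac{m(s+2)}{m(s)}=2y\big(b-F(y)\big),\qquad F(y)=\frac{\operatorname{artanh}y}y=\sum_{k\ge0}\frac{y^{2k}}{2k+1}.$$
Let $y_*=0$ if $b\le1$. Otherwise let $y_*$ solve $F(y_*)=b$, in which case the series gives
$$(b-1)/b\le y_*^2\le3(b-1).\tag{8}$$
Since $F$ is increasing, $m$ is unimodal, with a mode $s_*$ satisfying $|s_*-(d+1)y_*|\le1$.

**Decay away from the mode.** Let $q=\min\{y,|y-y_*|\}$. We claim that
$$|r(y)|\ge cq\,(q^2+|b-1|).\tag{9}$$
For $b\le1$, this follows from $F(y)-b\ge y^2/3+1-b$. For $b>1$, use $|F(y)-b|\ge|y^2-y_*^2|/3$ and $\max\{y,|y-y_*|\}\ge(y+y_*)/3$. These give $|r(y)|\ge\frac29q(y+y_*)^2$, and (8) yields (9).

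Suppose $q\ge\ell/d$. If $|\alpha\beta-1|\le d^{-1/2}$, then $q^2\ge1/(d\lambda)\ge\lambda/4$. Otherwise $|b-1|\ge\lambda/4$ for large $d$. In both cases (9) gives
$$|r(y)|\ge c\lambda\ell/d=c/\ell.$$
At most $C\ell$ edges have $q<\ell/d$. So, moving away from the mode, $m$ never increases, and it falls by a factor $e^{-c/\ell}$ across all but $C\ell$ edges. Summing a geometric series, the mass on the side of $\{s,s+2\}$ away from the mode is at most $C\ell\,m_s$, where $m_s=\min\{m(s),m(s+2)\}$.

**A Poincaré inequality.** Let $G(s_*)=0$ and $\nabla G(s)=G(s+2)-G(s)$. Telescoping $G^2$ from the mode and applying Cauchy–Schwarz,
$$m(G^2)\le C\ell\sum_sm_s|\nabla(G^2)(s)|\le C\ell\Big(\sum_sm_s(\nabla G(s))^2\Big)^{1/2}m(G^2)^{1/2}.$$
For arbitrary $G$, it follows that
$$\operatorname{Var}_m(G)\le m\big((G-G(s_*))^2\big)\le CL(\beta)\sum_sm_s(\nabla G(s))^2.\tag{10}$$

**Proof of (i).** In either cell, $|S|$ moves from $s+2$ to $s$ with probability at least $c$. Its stationary law, with the field included, is within a constant factor of $m$. Its Dirichlet form is therefore at least $c\sum_sm_s(\nabla G(s))^2$, and (10) gives the gap.

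**Proof of (ii).** Taking $G(s)=s$ in (10) gives $m((s-s_*)^2)\le C\ell^2$. By (8) and $\ell^2/d^2=1/(d\lambda)\le\lambda$, we obtain $m(s^2)\le C\lambda d^2$. Since $\nabla H(s)=2\alpha(s+1)/d$, a second application of (10) gives $\operatorname{Var}_m(H)\le CL(\beta)\lambda=Cd$. The field multiplies this bound by at most $e^2$.

**Proof of (iii).** At $\beta=1$, (8) gives $s_*\ge cd$, while $\ell\le C\sqrt d$. Hence $\pi_0(|S|)\ge s_*-C\ell\ge cd$ for large $d$. ∎
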